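# MINIMAX RISK OF POSTERIOR PREDICTIVE SYNTHESIS IN MULTIVARIATE REGRESSION: A LOWER BOUND FOR EVERY PROPER PRIOR AND LATTICE PRIORS THAT APPROACH IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency fits a normal regression model with $m$ responses and $p$ regressors, makes $K$ posterior draws, and releases $M$ synthetic datasets from each draw. Fixed-Posterior Predictive Sampling (FPPS) is the case $K=1$. We show that, for every proper prior, every sample size $n\ge m+p$ and every $M$, any estimator of the coefficients has worst-case standardized quadratic risk at least $1+1/K$ times that of least squares on the original data. This is exactly the risk obtained by averaging $K$ datasets generated by Plug-in Sampling. We then construct proper priors, supported on lattices, under which the analyst decodes the posterior draws from the release. As $n\to\infty$ with $m$ and $p$ fixed, they exceed the bound by at most $50\sqrt M e^{-\pi\sqrt M/2}$ in every dimension, and by $O(\sqrt{\log(mp)/(mp)})$ for every $M$ when $mp>25$. For a single posterior predictive dataset, the usual variance factor 3 can thus be brought arbitrarily close to 2 when $n$ and $mp$ are large, and no proper prior goes below 2.

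**AMS Subject Classification:** 62C20, 62H12, 62J05, 62B10, 62F15, 11H31.

## 1. INTRODUCTION

Agencies that cannot publish confidential records often publish values simulated from a fitted model, following Rubin [16] and Little [9]. Under Plug-in Sampling the simulation uses point estimates of the parameters. Under Posterior Predictive Sampling (PPS) each dataset uses a new posterior draw. Both methods cost the analyst some accuracy. This paper asks how much of the cost of posterior sampling can be removed by choosing the prior and the estimator well.

Klein and Sinha [6] obtained exact inference from one PPS dataset. Moura, Klein, Coelho and Sinha [10] extended it to multivariate linear regression (MLR) and introduced FPPS, in which all datasets share one draw. They compared FPPS with Plug-in Sampling, which is analyzed in [11], and suggested that very many datasets might be needed to approach the accuracy of the original data. Reiter and Kinney [15] showed that posterior draws are not needed for valid inference from partially synthetic data. Raab, Nowok and Dibben [14] gave the large-sample variance factors for $K$ datasets: $1+2/K$ under PPS with a diffuse prior, and $1+1/K$ under Plug-in Sampling. Under Bernstein–von Mises conditions, a posterior draw used directly as an estimator has twice the efficient variance [20, 2]. All these variance calculations concern particular or regular priors. We know of no earlier result that optimizes over the agency's prior.

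We have two objectives. The first is a finite-sample lower bound that holds for every proper prior, however irregular, and every estimator. The second is to show that this bound is approached without releasing many datasets per draw, when the sample size and the number of coefficients are large. Irregular priors matter here. If the prior is discrete at the scale of the standard error, the analyst can recover the draw exactly with high probability, and the noise of the last sampling step disappears.

The release schemes are as follows. The agency announces a prior $\Pi$, which may depend on the regressors but not on the responses. It makes $K$ independent posterior draws $(\tilde B_k,\tilde\Sigma_k)$. From each draw it generates $M$ independent datasets of size $n$, with the original regressors. FPPS is the case $K=1$ and PPS is the case $M=1$.

In the MLR model the columns of the $m\times n$ matrix $Y$ are independent, with $y_i\sim N_m(B'x_i,\Sigma)$. The $p\times n$ matrix $X$ is public and has rank $p$, the parameters $B$ and $\Sigma\succ0$ are unknown, and $n\ge m+p$. Put $\nu=n-p$ and $d=mp$. The statistics
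$$\hat B=(XX')^{-1}XY',\qquad V=(Y-\hat B'X)(Y-\hat B'X)'\sim W_m(\Sigma,\nu)$$
are independent and sufficient. An estimator $\delta$ based on the release has relative risk
$$R(\delta;B,\Sigma)=\frac1d\,E\operatorname{tr}\{\Sigma^{-1}(\delta-B)'XX'(\delta-B)\}.\tag{1.1}$$
The original estimator $\hat B$ has relative risk 1. Define
$$R_{K,M}(\Pi)=\inf_\delta\sup_{B,\Sigma}R(\delta;B,\Sigma),\qquad R^*_{K,M}=\inf_{\Pi\text{ proper}}R_{K,M}(\Pi).$$

The prior in [10] has density $|\Sigma|^{-\alpha/2}$. For $\nu+\alpha>2m+2$, the FPPS estimator of [10, Section 2.1] has relative risk
$$1+\Big(1+\frac1M\Big)\frac{\nu}{\nu+\alpha-2m-2}.\tag{1.2}$$
This equals $2+1/M$ at the value $\alpha=2m+2$ used there. Under that prior no other estimator improves (1.2) in the worst case. Indeed, given $\Sigma$ and $\tilde\Sigma$ the release is a normal location experiment, in which that estimator is a limit of Bayes estimators. Any improvement must come from the prior.

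Section 2 gives the lower bounds and Section 3 the construction. Section 4 compares the results with Plug-in Sampling, and Section 5 concludes. Proofs are in Appendix A and two supporting calculations are in Appendix B.

## 2. LOWER BOUNDS FOR SINGLE AND MULTIPLE IMPUTATION

The bounds in this section do not involve $M$. They remain true if the agency publishes the posterior draws themselves.

### 2.1. A FIRST BOUND: WORST-CASE RISK

**Theorem 2.1.** *Let $n\ge m+p$ and $K,M\ge1$.*

*(i) For every proper prior $\Pi$,*
$$R_{K,M}(\Pi)\ge1+\frac1K.$$

*(ii) Let $\Pi$ be a nonzero, possibly improper, prior whose density is at most a constant times $|\Sigma|^{-\alpha/2}$, where $\nu+\alpha>2m$. Then*
$$R_{K,M}(\Pi)\ge1+\frac{\nu-m+1}{K(\nu+\alpha-m-1)}.$$

*Proof.* See Appendix A.

**Remark 2.1.** Improper priors need some restriction, since (1.2) tends to 1 as $\alpha\to\infty$. In that limit $\tilde\Sigma\to0$, and the release discloses the fitted values with no noise.

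**Remark 2.2.** The proof uses the van Trees inequality [3] and averaging over the triangular group, as in the Hunt–Stein theorem [5]. The weights $\nu+m+1-2i$ that appear are those of James and Stein [4]. The usual reduction to equivariant estimators is not available, because an arbitrary prior destroys the invariance of the release. We use instead that the information in a posterior draw is a linear expression in the derivatives of the log marginal likelihood. On averaging, only boundary terms remain, and the finite mass of the prior controls them.

### 2.2. A SECOND BOUND: AVERAGE INFORMATION

A worst case might occur only at parameters that the agency considers implausible. The next result shows that the same constant applies on average under the agency's own prior. Let $J(B,\Sigma)$ be the Fisher information about $\operatorname{vec}B$ in the release, with $\Sigma$ held fixed. The corresponding information in the original data is $\Sigma^{-1}\otimes XX'$.

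**Theorem 2.2.** *Let $n\ge m+p$ and $K,M\geq 1$. If $\Pi$ is proper and $\int\operatorname{tr}\Sigma^{-1}\,d\Pi<\infty$, then*
$$\int J\,d\Pi\ \preceq\ \frac K{K+1}\int\Sigma^{-1}\otimes XX'\,d\Pi.$$

*Proof.* See Appendix A.

Under such a prior, FPPS therefore retains at most half of the average information about $B$. The proof is a score projection of the kind used for Stam's inequality [18].

## 3. LATTICE PRIORS THAT APPROACH THE BOUND

From here on we replace $B$ by $(XX')^{1/2}B$, so that we may take $XX'=I_p$. We identify $p\times m$ matrices with $\mathbb R^d$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|A\|_\Sigma^2=\operatorname{tr}(A\Sigma^{-1}A')$. The letter $Z$, with or without a subscript, denotes a standard normal element of $\mathbb R^d$.

### 3.1. THE PRIOR AND THE ESTIMATOR

On positive definite matrices use the metric
$$\rho(\Sigma,\Sigma^*)=\inf\{r\ge0:e^{-r}\Sigma\preceq\Sigma^*\preceq e^r\Sigma\}.$$
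Fix $\eta,t>0$. Let $\{\Sigma_j\}$ be a maximal set of matrices at mutual distances at least $\eta$. Let $\mathcal L$ be a full-rank lattice in $\mathbb R^d$, and let $Q$ map each point to a nearest lattice point. The prior gives the pair $(\lambda\Sigma_j^{1/2},\Sigma_j)$, for $\lambda\in\mathcal L$, mass proportional to
$$\omega(\lambda)\,e^{-(m^2+m+1)\rho(I,\Sigma_j)},\qquad\omega(\lambda)=(1+\|\lambda\|^2/t^2)^{-d}.\tag{3.1}$$
It is proper, because $\sum_\lambda\omega(\lambda)<\infty$ and the $\Sigma_j$ satisfy the counting bound (B.2).

For the $k$th draw, let $\bar B_k$ and $\bar S_k$ be the averages of the usual unbiased estimators of $B$ and $\Sigma$ over its $M$ datasets. Let $\check\Sigma_k$ be a member of $\{\Sigma_j\}$ nearest to $\bar S_k$. The analyst uses
$$\check B_k=Q(\bar B_k\check\Sigma_k^{-1/2})\,\check\Sigma_k^{1/2},\qquad\delta=\frac1K\sum_{k=1}^K\check B_k.\tag{3.2}$$

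### 3.2. THE RISK

Two quantities describe the lattice:
$$\mu(\mathcal L)=\frac1d\sup_{x\in\mathbb R^d}\frac{\sum_{\lambda}\|\lambda-x\|^2e^{-\|\lambda-x\|^2/2}}{\sum_{\lambda}e^{-\|\lambda-x\|^2/2}},\qquad e_M(\mathcal L)=\frac1d\,E\|Q(Z/\sqrt M)\|^2.$$
The first is near 1 when the lattice is fine enough to imitate a flat prior. The second is near 0 when it is coarse enough to be decoded. We need both at once.

**Theorem 3.1.** *Fix $m,p,K,M$, a lattice $\mathcal L$ and $\varepsilon>0$. There are $\eta,t>0$ such that, under the prior (3.1) and for all sufficiently large $n$, the estimator (3.2) satisfies*
$$\sup_{B,\Sigma}R(\delta;B,\Sigma)\le1+\frac1K+\Big(2+\frac1K\Big)\{\mu(\mathcal L)-1\}+\frac{e_M(\mathcal L)}K+\varepsilon.$$

*Proof.* See Appendix A.

**Corollary 3.2.** *Fix $m,p,K,M$. Then $R^*_{K,M}\ge1+1/K$ for all $n\ge m+p$, and the following hold.*

*(i) For every $d=mp$,*
$$\limsup_{n\to\infty}R^*_{K,M}\le1+\frac1K+50\sqrt M\,e^{-\pi\sqrt M/2}.$$

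*(ii) There is an absolute constant $c$ such that, for $d>25$,*
$$\limsup_{n\to\infty}R^*_{K,M}\le1+\frac1K+c\sqrt{\frac{\log d}{d}}.$$

*In particular, for every $K$ and $M$, including $M=1$,*
$$\lim_{d\to\infty}\limsup_{n\to\infty}R^*_{K,M}=1+\frac1K.$$

*Proof.* See Appendix A.

**Remark 3.1.** Part (i) uses a cubic lattice. Part (ii) uses a lattice whose density is just below Poltyrev's limit [13] for decoding in Gaussian noise. Discrete Gaussian distributions on such lattices are used for channel coding by Ling and Belfiore [8] and by Campello, Dadush and Ling [1], who take a zero or random shift. We need control at every shift, and obtain it from the smooth covering theorem of Ordentlich, Regev and Weiss [12].

**Remark 3.2.** In the original coordinates the lattice is multiplied by $(XX')^{-1/2}$, so its spacing shrinks with the standard error. This is why the large-sample calculations for diffuse priors in [14] do not apply to it.

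## 4. COMPARISON WITH PLUG-IN SAMPLING

With $K$ plug-in datasets, the average least squares estimator is distributed as $\hat B+K^{-1/2}Z(V/\nu)^{1/2}$. Since $E(V/\nu)=\Sigma$, its relative risk is exactly $1+1/K$ for every $n\geq m+p$. Table 1 sets this beside the results above.

**Table 1.** Worst-case relative risk. The second column uses $\alpha=2m+2$ and the average least squares estimator.

| Release | Prior of [10] | Lower bound, all proper priors | Best proper prior, $n\to\infty$ and then $d\to\infty$ |
|---|---|---|---|
| PPS, one dataset | $3$ | $2$ | $2$ |
| FPPS, $M$ datasets | $2+1/M$ | $2$ | $2$ |
| PPS, $K$ datasets | $1+2/K$ | $1+1/K$ | $1+1/K$ |

We draw the following conclusions for the risk (1.1).

1. Under a proper prior, no number of FPPS datasets gives a smaller worst-case risk than one plug-in dataset.

2. The gap between $1+2/K$ and $1+1/K$ is not intrinsic to PPS. A suitable prior removes it in the limit of large samples and many coefficients.

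3. In fixed dimension and large samples, the term $1/M$ of FPPS can be replaced by one that is exponentially small in $\sqrt M$. The bound in Corollary 3.2(i) is below $1/M$ for $M\ge36$. At $M=100$ it is below $8\times10^{-5}$.

4. The Current Population Survey example of [10] has $n=141$, $p=24$, $m=3$ and $\alpha=8$. By Theorem 2.1(ii), FPPS there has worst-case relative risk at least $1+115/121>1.95$ for every $M$, under every prior bounded by a multiple of the one used in [10].

## 5. CONCLUDING REMARKS

For the MLR model, Plug-in Sampling with $K$ datasets gives the limit of what $K$ posterior draws can achieve under a proper prior. The lower bound holds in finite samples, and it is asymptotically attained even with one dataset per draw. For FPPS, the factor $2+1/M$ of [10] can be brought arbitrarily close to 2 when $n$ and $mp$ are large, and no proper prior takes it below 2.

The construction shows what is possible and is not yet a practical procedure. The lattice in Corollary 3.2(ii) is obtained by a probabilistic argument, and the constant $c$ is not optimized. The prior rounds $\Sigma$ to a fixed net, which costs accuracy for inference about $\Sigma$. We have not derived exact confidence sets under it or assessed its disclosure risk. The value of $R^*_{K,M}$ for fixed $n$, $m$, $p$ and $M$ remains open.

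## APPENDIX A. Proofs of Theorems 2.1, 2.2 and 3.1 and Corollary 3.2

We take $XX'=I_p$ and write $b=\hat B$ and $\theta=(B,\Sigma)$. The letter $c$ denotes a positive constant that may change from line to line. Put
$$f_\theta(b,V)=|\Sigma|^{-n/2}\exp\big(-\tfrac12\operatorname{tr}\Sigma^{-1}\{V+(b-B)'(b-B)\}\big),\qquad L=\int f_\theta\,d\Pi.$$
The posterior is $f_\theta\,d\Pi/L$. For a proper prior, maximizing over $\theta$ gives $0<L\le c|V|^{-n/2}$. For a prior as in Theorem 2.1(ii), normal and inverse Wishart integration gives $0<L\le c|V|^{-\kappa/2}$, where $\kappa=\nu+\alpha-m-1$.

In both cases $L$ is a Laplace transform in $(V+b'b,\,b)$ that is finite on an open set. It is therefore smooth and may be differentiated under the integral sign. It is also decreasing in $V$.

For a posterior draw put $u=(\tilde B-b)\tilde\Sigma^{-1}$, $\bar u=E(u\mid b,V)$ and $\Lambda=E(\tilde\Sigma^{-1}\mid b,V)$. For a symmetric $m\times m$ matrix $C$ put $\Delta_C=\sum_{i,j,l}C_{jl}\,\partial^2/\partial b_{ij}\partial b_{il}$. Differentiation gives
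$$\nabla_b\log L=\bar u,\qquad\frac{d}{ds}\log L(b,V-2sC)\Big|_{s=0}=\operatorname{tr}(C\Lambda),\tag{A.1}$$
$$E[\operatorname{tr}\{(u-\bar u)C(u-\bar u)'\}\mid b,V]=\Delta_C\log L+p\operatorname{tr}(C\Lambda).\tag{A.2}$$

### Proof of Theorem 2.1

Any estimator $\delta$ is a function of the $K$ draws and of auxiliary variables independent of the data and the draws. Fix such a $\delta$, and write $\bar R=\sup_\theta R(\delta;\theta)$. In this proof constants may depend on $n,m,p,K$ and $\Pi$, but not on the parameter $\tau$ introduced below.

*Step 1: triangular coordinates.* For $y\in\mathbb R^m$ write $e^y=\operatorname{diag}(e^{y_1},\dots,e^{y_m})$. Write
$$\Sigma=AA',\quad A=Pe^a,\qquad V=TT',\quad T=Ue^y,$$
where $P$ and $U$ are lower triangular with unit diagonal. The parameter is $g=(B,P,a)$ and the data are $x=(b,U,y)$.

By the Bartlett decomposition, $b=B+ZA'$ and $T=AT_0$. Here $T_0$ is lower triangular and independent of $Z$. Its entries are independent, with $(T_0)_{ii}^2\sim\chi^2_{\nu-i+1}$ and standard normal entries below the diagonal. Hence
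$$E(T_0'T_0)=D=\operatorname{diag}(D_1,\dots,D_m),\qquad D_i=\nu+m+1-2i\ge1.$$
Write $T_0=U_0e^w$, with $U_0$ unit lower triangular, and put $z=(Z,T_0)$. Then $x=x(g,z)$ is given by
$$y=a+w,\qquad U=P\,(e^aU_0e^{-a}),\qquad b=B+Ze^aP'.\tag{A.3}$$
For fixed $z$, the map $g\mapsto x$ is a bijection with a triangular Jacobian matrix of unit diagonal. It preserves Lebesgue measure. The loss is
$$\|\delta-B\|_\Sigma^2=\|(\delta-b)(T')^{-1}T_0'+Z\|^2.\tag{A.4}$$
Put $h_i=1/D_i$ and $C=TD^{-1}T'$. Note that $0<h_1<\dots<h_m$.

*Step 2: an auxiliary distribution for the data.* Let $\varphi(b,U)$ be a probability density that is the square of a smooth function with compact support. For large $\tau$, let $\psi_\tau$ be the density of $y=-sh+\zeta$. Here $s$ is uniform on $[\tau^{3/4},\tau]$ and $\zeta$ is independent and uniform on $[-\sqrt\tau,\sqrt\tau]^m$.

Let $E_\tau$ denote expectation when $x$ has density $\chi_\tau=\varphi\psi_\tau$ and the release is generated from $x$. Put
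$$\Gamma_\tau=E_\tau\operatorname{tr}\{(\delta-b)C^{-1}(\delta-b)'\}.$$
We claim that
$$d\bar R\ge d+\limsup_{\tau\to\infty}\Gamma_\tau.\tag{A.5}$$

Fix $\varepsilon\in(0,1)$. Choose a compact set $\mathcal E$ of values of $z$, invariant under $Z\mapsto-Z$, such that
$$E(\|Z\|^2;\mathcal E)\ge(1-\varepsilon)d,\qquad E(T_0'T_0;\mathcal E)\succeq(1-\varepsilon)D.$$
Suppose that $z\in\mathcal E$ and that $x(g,z)$ is in the support of $\chi_\tau$. As $\tau\to\infty$, we have uniformly $a_j\to-\infty$ for all $j$, and $a_i-a_j\to-\infty$ for $i>j$, because $h$ is positive and strictly increasing. By (A.3), $(b,U)-(B,P)\to0$ uniformly. Thus
$$\varphi(b,U)\le\varphi(B,P)+o(1)\,1_{\mathcal N}(B,P)$$
for a fixed compact set $\mathcal N$.

Let $c_1$ bound $\max_i|w_i|$ on $\mathcal E$. Define $\psi_\tau^+$ like $\psi_\tau$, but with half-width $\sqrt\tau+c_1$ for the cube. Then $\psi_\tau(a+w)\le(1+c_1/\sqrt\tau)^m\psi_\tau^+(a)$. Multiplying the two bounds gives a function $\chi_\tau^+$ such that
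$$\chi_\tau(x(g,z))\le\chi_\tau^+(g)\quad\text{for all }g\text{ and all }z\in\mathcal E,\qquad\int\chi_\tau^+\,dg\to1.$$

Let $\ell(x,z)$ be the expectation of the right side of (A.4) over the release generated from $x$. The risk at $g$ satisfies $dR=E_z\,\ell(x(g,z),z)$. Therefore
$$d\bar R\int\chi_\tau^+\,dg\ \ge\ E_z\Big[1_{\mathcal E}\int\chi_\tau(x(g,z))\,\ell(x(g,z),z)\,dg\Big]=E_z\Big[1_{\mathcal E}\int\chi_\tau(x)\,\ell(x,z)\,dx\Big].$$
Expand the square in (A.4). The cross term vanishes by the symmetry of $\mathcal E$, and $(T')^{-1}DT^{-1}=C^{-1}$. So the last expression is at least $(1-\varepsilon)(d+\Gamma_\tau)$. This proves (A.5).

*Step 3: the van Trees inequality.* Under $E_\tau$, the joint density of $x$ and the draws, with respect to $dx\times\Pi^K$, is $\chi_\tau\prod_k(f_{\tilde\theta_k}/L)$. By (A.1), its logarithmic gradient in $b$ is
$$G=G_0+\sum_{k=1}^K(u_k-\bar u),\qquad G_0=\nabla_b\log\varphi.$$
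We have $E_\tau\|G_0\|^2<\infty$ by the choice of $\varphi$, and so $E_\tau\|G\|^2<\infty$. We may assume that $\Gamma_\tau<\infty$.

Integrate by parts in $b$, holding $U$, $y$, the draws and the auxiliary variables fixed. Then $\delta$ is fixed too, and we get $E_\tau\langle\delta-b,G\rangle=d$. By the Cauchy–Schwarz inequality,
$$\Gamma_\tau\ge d^2\big/E_\tau\operatorname{tr}(GCG').\tag{A.6}$$
The terms $u_k-\bar u$ are independent and centered given $x$. Hence (A.2) gives
$$E_\tau\operatorname{tr}(GCG')=E_\tau\operatorname{tr}(G_0CG_0')+K\,E_\tau\Delta_C\log L+Kp\,E_\tau\operatorname{tr}(C\Lambda).\tag{A.7}$$

*Step 4: evaluating (A.7).* On the support of $\chi_\tau$,
$$\|C\|\le c\exp(-2h_1\tau^{3/4}+2\sqrt\tau),\qquad-c\le\log L\le c\tau.$$
The lower bound on $L$ holds because $b$ and $V$ are bounded there, and $L$ is positive, continuous and decreasing in $V$. The upper bound follows from the bounds on $L$ in terms of $|V|$.

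The first term of (A.7) therefore tends to zero. Since $C$ does not depend on $b$, two integrations by parts give
$$E_\tau\Delta_C\log L=\int\psi_\tau\,(\log L)\,\Delta_C\varphi\,dx\longrightarrow0.$$

For the last term, $V=Ue^{2(\zeta-sh)}U'$ satisfies $\partial V/\partial s=-2C$. By (A.1), $\operatorname{tr}(C\Lambda)=\partial\log L/\partial s$. Integrating over $s$ and using $\log L\ge-c$ at the lower endpoint, we obtain
$$E_\tau\operatorname{tr}(C\Lambda)\le\frac{E_\tau(\log L\mid s=\tau)+c}{\tau-\tau^{3/4}}.\tag{A.8}$$

Suppose that $\Pi$ is proper. Jensen's inequality and (B.1) give, for fixed $y$,
$$\int\varphi\log L\,db\,dU\le\log\Big(\sup\varphi\int L\,db\,dU\Big)\le c-\sum_iD_iy_i.$$
Since $E\zeta=0$ and $\sum_iD_ih_i=m$, we get $E_\tau(\log L\mid s=\tau)\le c+m\tau$. By (A.7) and (A.8),
$$\limsup_{\tau\to\infty}E_\tau\operatorname{tr}(GCG')\le Kpm=Kd.$$
Now (A.5) and (A.6) give $\bar R\ge1+1/K$, which is part (i).

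For part (ii) we have $\log L\le c-\kappa\sum_iy_i$. Hence
$$E_\tau(\log L\mid s=\tau)\le c+\kappa\tau\sum_ih_i\le c+\frac{\kappa m\tau}{\nu-m+1}.$$
The same steps give $\bar R\ge1+(\nu-m+1)/(K\kappa)$. ∎

### Proof of Theorem 2.2

Draw $\theta_0$ from $\Pi$, generate $(b,V)$ from $\theta_0$, and let $\theta_1,\dots,\theta_K$ be the posterior draws. Given $(b,V)$, the $K+1$ variables $\theta_k=(B_k,\Sigma_k)$ are independent and identically distributed.

Fix a nonzero $p\times m$ matrix $F$, and put
$$s_k=\langle F,(B_k-b)\Sigma_k^{-1}\rangle,\qquad\bar s=E(s_k\mid b,V),\qquad I_F=Es_0^2=\int\|F\|_\Sigma^2\,d\Pi<\infty.$$
The score of the original data in direction $F$ is $-s_0$. The score of the release is its conditional expectation given $\theta_0$ and the release. By Jensen's inequality, the average information in the release in direction $F$ is at most $E\hat s^2$, where $\hat s=E(s_0\mid\theta_0,\dots,\theta_K)$.

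The joint density of $(b,V,\theta_0,\dots,\theta_K)$ depends on $b$ through $L^{-K}\prod_{k=0}^Kf_{\theta_k}$. Its logarithmic derivative with respect to $b$ in direction $F$ is
$$G=\bar s+\sum_{k=0}^K(s_k-\bar s).$$
Conditional independence gives
$$E(s_0G)=I_F,\qquad EG^2=(K+1)I_F-K\,E\bar s^2\le(K+1)I_F.$$
In particular, for almost every $(V,\theta_0,\dots,\theta_K)$, both the density and its derivative are integrable in $b$. The derivative then integrates to zero, so $E(G\mid\theta_0,\dots,\theta_K)=0$. Therefore
$$I_F^2=[E\{(s_0-\hat s)G\}]^2\le(I_F-E\hat s^2)(K+1)I_F.$$
This says that $E\hat s^2\le KI_F/(K+1)$. Since $F$ was arbitrary, the theorem follows. ∎

### Proof of Theorem 3.1

Constants may now depend on $m,p,\mathcal L,\eta$ and $t$, but not on $n$, $B$ or $\Sigma$.

*Step 1: the draw of $B$.* Put $x_j=b\Sigma_j^{-1/2}$. Given $\tilde\Sigma=\Sigma_j$ and the data, $\tilde B=\lambda\Sigma_j^{1/2}$ with probability proportional to $\omega(\lambda)e^{-\|\lambda-x_j\|^2/2}$. Differentiating $\log\omega$ shows that
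$$|\log\omega(\lambda)-\log\omega(x)|\le d\|\lambda-x\|/t.$$
For $l=0,2$, the sums
$$\sum_\lambda\|\lambda-x\|^l\exp\big(-\|\lambda-x\|^2/2\pm d\|\lambda-x\|/t\big)$$
are positive, continuous and periodic in $x$. They converge uniformly as $t\to\infty$. Consequently
$$c^{-1}\le\omega(x)^{-1}\sum_\lambda\omega(\lambda)e^{-\|\lambda-x\|^2/2}\le c,\tag{A.9}$$
$$E(\|\tilde B-b\|_{\tilde\Sigma}^2\mid\tilde\Sigma,b,V)\le d\mu_t,\tag{A.10}$$
where $\mu_t$ depends only on $t$ and $\mathcal L$, and $\mu_t\to\mu(\mathcal L)$ as $t\to\infty$.

*Step 2: the draw of $\Sigma$.* Write $\tilde\rho=\rho(\Sigma,\tilde\Sigma)$. We show that for every $r>0$ there is an $\eta>0$ such that
$$\sup_{B,\Sigma}E(e^{3\tilde\rho};\ \tilde\rho>r)\longrightarrow0\qquad(n\to\infty).\tag{A.11}$$

Put $\rho_j=\rho(\Sigma,\Sigma_j)$. By maximality there is an $i$ with $\rho_i<\eta$. Let $g$ and $g_j$ be the densities of $W_m(\Sigma,\nu)$ and $W_m(\Sigma_j,\nu)$.

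On passing from $i$ to $j$, each of $\log\omega(x_j)$, $\log|\Sigma_j|^{-p/2}$ and the logarithm of the exponential factor in (3.1) changes by at most $c\rho(\Sigma_i,\Sigma_j)$. With (A.9), the ratio of the posterior probabilities of $\Sigma_j$ and $\Sigma_i$ is at most $ce^{c\rho_j}g_j(V)/g_i(V)$. Since $\min(1,v)\le v^{1/4}$, the Cauchy–Schwarz inequality gives
$$\Pr(\tilde\Sigma=\Sigma_j)\le ce^{c\rho_j}\{E(g_j/g)^{1/2}\}^{1/2}\{E(g/g_i)^{1/2}\}^{1/2}.$$

Let $\gamma_{jl}$ be the eigenvalues of $\Sigma^{-1}\Sigma_j$, so that $\rho_j=\max_l|\log\gamma_{jl}|$. Normal integration gives
$$E(g_j/g)^{1/2}=\prod_l\cosh(\tfrac12\log\gamma_{jl})^{-\nu/2}\le\cosh(\rho_j/2)^{-\nu/2},$$
and, for $\eta<\log3$,
$$E(g/g_i)^{1/2}=\prod_l\Big\{\gamma_{il}^{1/4}\Big(\frac32-\frac1{2\gamma_{il}}\Big)^{-1/2}\Big\}^\nu.$$
Each expression in braces tends to 1 as $\eta\to0$. Choose $\eta$, depending only on $r$ and $m$, so that the last product is at most $\cosh(r/2)^{\nu/4}$. For $\rho_j>r$ we then have
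$$\Pr(\tilde\Sigma=\Sigma_j)\le ce^{c\rho_j}\cosh(\rho_j/2)^{-\nu/8}.$$
Multiply by $e^{3\rho_j}$ and sum over unit shells of $\rho_j$, using (B.2). This gives (A.11).

*Step 3: the average of the draws.* Let $\delta^0=K^{-1}\sum_k\tilde B_k$. Write $b=B+Z\Sigma^{1/2}$ and put
$$\xi=(\tilde B-b)\Sigma^{-1/2},\qquad\bar\xi=E(\xi\mid b,V),\qquad v=E\|\xi-\bar\xi\|^2.$$
The draws are independent given the data, so
$$E\|\delta^0-B\|_\Sigma^2=d+2E\langle Z,\bar\xi\rangle+E\|\bar\xi\|^2+v/K.$$
Put $H=\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}$. For a fixed atom $\tilde\theta$ of the prior, $\nabla_Z\log f_{\tilde\theta}=\xi H$ and $\operatorname{div}_Z\xi=-d$. Stein's identity [19] gives
$$E\langle Z,\bar\xi\rangle=E\operatorname{div}_Z\bar\xi=-d+E\langle\xi-\bar\xi,\xi H\rangle=-d+v+E\langle\xi-\bar\xi,\xi(H-I)\rangle.$$
The integrability needed for this identity follows, for large $n$, from (A.10) and (A.11).

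We have $\|\xi\|^2\le e^{\tilde\rho}\|\tilde B-b\|_{\tilde\Sigma}^2$, and the operator norm of $H-I$ is at most $e^{\tilde\rho}-1$. Put $a_1=Ee^{\tilde\rho}$ and $a_2=E\{e^{\tilde\rho}(e^{\tilde\rho}-1)^2\}$. By (A.10),
$$v+E\|\bar\xi\|^2=E\|\xi\|^2\le d\mu_ta_1,\qquad E\|\xi(H-I)\|^2\le d\mu_ta_2.$$
It follows that
$$\frac1dE\|\delta^0-B\|_\Sigma^2\le-1+\Big(2+\frac1K\Big)\mu_ta_1+2\mu_t\sqrt{a_1a_2}.\tag{A.12}$$

*Step 4: decoding.* We can write
$$\bar B_k=\tilde B_k+M^{-1/2}Z_k\tilde\Sigma_k^{1/2},\qquad\bar S_k=\tilde\Sigma_k^{1/2}\Omega_k\tilde\Sigma_k^{1/2},$$
where $M\nu\,\Omega_k\sim W_m(I,M\nu)$. The $Z_k$ and $\Omega_k$ are independent of each other, of the data and of the draws. Put $Q_k=Q(M^{-1/2}Z_k)$ and $\sigma_k=\rho(\Omega_k,I)$, and define $N_k$ by
$$\check B_k=\tilde B_k+Q_k\tilde\Sigma_k^{1/2}+N_k.$$

If $\sigma_k<\eta/2$, then $\check\Sigma_k=\tilde\Sigma_k$, and so $N_k=0$ almost surely. In every case $\rho(\check\Sigma_k,\tilde\Sigma_k)\le2\sigma_k$. Moreover,
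$$N_k=(\check B_k-\bar B_k)+(M^{-1/2}Z_k-Q_k)\tilde\Sigma_k^{1/2}.$$
If $r_{\mathcal L}$ is the covering radius of $\mathcal L$, this gives $\|N_k\|_{\tilde\Sigma_k}\le2r_{\mathcal L}e^{\sigma_k}$. Thus
$$E\|N_k\|_\Sigma^2\le4r_{\mathcal L}^2\,a_1\,E(e^{2\sigma_k};\ \sigma_k\ge\eta/2).$$
This tends to zero uniformly in $(B,\Sigma)$. Indeed, $\sigma_k\to0$ in probability, and $Ee^{4\sigma_k}\le E\operatorname{tr}(\Omega_k^4+\Omega_k^{-4})$ is bounded for large $n$.

The $Q_k$ are independent and have mean zero by symmetry. Adding $K^{-1}\sum_kQ_k\tilde\Sigma_k^{1/2}$ to $\delta^0$ therefore increases the left side of (A.12) by at most $a_1e_M(\mathcal L)/K$. By Minkowski's inequality, the $N_k$ contribute $o(1)$ uniformly.

Finally, (A.11) gives $a_1\le e^r+o(1)$ and $a_2\le e^r(e^r-1)^2+o(1)$, uniformly in $(B,\Sigma)$. Choose $t$ large, then $r$ small, then $\eta$ as in Step 2, and then $n$ large. The theorem follows. ∎

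### Proof of Corollary 3.2

The lower bound is Theorem 2.1(i). By Theorem 3.1, it remains to find lattices with small $\mu-1$ and $e_M$.

*(i)* Take $\mathcal L=\beta\mathbb Z^d$ with $\beta^2=4\pi/\sqrt M$, and put $q=e^{-\pi\sqrt M/2}<0.208$. Both $\mu$ and $e_M$ equal their values for $d=1$. By Poisson summation,
$$\vartheta(x)=\sum_{\lambda\in\beta\mathbb Z}e^{-(x-\lambda)^2/2}=\frac{\sqrt{2\pi}}\beta\Big\{1+2\sum_{k\ge1}q^{k^2}\cos\frac{2\pi kx}\beta\Big\}.$$
The ratio in the definition of $\mu$ is $1+\vartheta''/\vartheta$. Therefore
$$\mu-1\le\frac{2\pi\sqrt M\sum_{k\geq1} k^2q^{k^2}}{1-2\sum_{k\geq1} q^{k^2}}\le12\sqrt M\,q.$$
Using $\Pr(|Z|>z)\le e^{-z^2/2}$, we also get
$$e_M=\beta^2\sum_{k\ge1}(2k-1)\Pr\{|Z|>(k-\tfrac12)\beta\sqrt M\}\le\beta^2\sum_{k\ge1}(2k-1)q^{(2k-1)^2}\le13q.$$
The excess in Theorem 3.1 is at most $36\sqrt Mq+13q+\varepsilon$, which proves (i).

*(ii)* Constants are now absolute. We use two facts about a random lattice in $\mathbb R^d$ of given covolume, drawn from the Haar–Siegel distribution.

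- The expected number of nonzero lattice points in a Borel set is its volume divided by the covolume [17].
- There is a constant $c_0\ge1$ such that, for $d>25$, the following holds with probability greater than $1/2$. Every ball, with any center, whose volume is $v\ge c_0d^3$ times the covolume contains between $v/2$ and $3v/2$ lattice points. This is [12, Theorem 1.3] with $\varepsilon=\delta=1/2$.

Define radii $r_1<r_*<r_0$ by
$$r_1^2=d+4\sqrt{d\log d},\qquad r_*^d=d\,r_1^d,\qquad r_0^d=c_0d^3r_*^d.$$
Then $d\le r_0^2\le d+c\sqrt{d\log d}$. Let the covolume be the volume of a ball of radius $r_*$.

We first bound the decoding error. Always $\|Q(z)\|\le2\|z\|$. If $\|z\|\le r_1$ and $Q(z)\ne0$, there is a nonzero lattice point within $r_1$ of $z$. For fixed $z$, the first fact bounds the probability of this by $(r_1/r_*)^d=1/d$.

The inequality $\Pr(\chi_d^2\ge d+2\sqrt{dx}+2x)\le e^{-x}$ of [7], with $x=\log d$, gives $\Pr(\|Z\|>r_1)\le1/d$. Averaging over the lattice and using the Cauchy–Schwarz inequality,
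$$E\{d\,e_M(\mathcal L)\}\le\frac{4r_1^2}d+4E(\|Z\|^2;\ \|Z\|>r_1)\le\frac{4r_1^2}d+4\sqrt{d+2}\le c\sqrt d.$$
By Markov's inequality, $e_M(\mathcal L)\le2c/\sqrt d$ with probability at least $1/2$. Some lattice therefore has both this property and the counting property in the second fact. Fix it.

Now fix any $x$, and give $\lambda\in\mathcal L$ probability proportional to $e^{-\|\lambda-x\|^2/2}$. By the counting property, the normalizing sum is at least $\frac12(r_0/r_*)^de^{-r_0^2/2}$. Apply the counting property also to the ball of squared radius $r_0^2+k+1$. For every integer $k\ge0$ this gives
$$\Pr\big(k\le\|\lambda-x\|^2-r_0^2<k+1\big)\le3\Big(1+\frac{k+1}d\Big)^{d/2}e^{-k/2}\le5\exp\Big\{-\frac18\min\Big(k,\frac{k^2}d\Big)\Big\}.$$
The last step uses $(1+1/d)^{d/2}\le e^{1/2}$ and $z-\log(1+z)\ge\min(z,z^2)/4$ for $z\ge0$.

Put $k_0=\lceil4\sqrt{d\log d}\,\rceil$. The last bound is at most $5d^{-2}$ for $k_0\le k\le d$, and it equals $5e^{-k/8}$ for $k>d$. Multiplying by $k+1$ and summing over $k\ge k_0$ gives at most an absolute constant. Hence
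$$d\,\mu(\mathcal L)\le r_0^2+k_0+c\le d+c\sqrt{d\log d}.$$
Theorem 3.1 now gives (ii). ∎

## APPENDIX B. Details on two calculations

### B.1. The integral used in Theorem 2.1

Use the coordinates of Step 1 of that proof, fix $y$, and put $w=y-a$. Integrating $f_\theta$ over $b$ leaves
$$c\,e^{-\nu\sum_ia_i}\exp\big(-\tfrac12\|e^{-a}P^{-1}Ue^y\|^2\big).$$
The substitution $U\mapsto PU$ preserves Lebesgue measure. After it, integration over the entry $U_{ij}$, for $i>j$, gives the factor $\sqrt{2\pi}\,e^{a_i-y_j}$. Collecting exponents,
$$\int f_\theta\,db\,dU=c\prod_{i=1}^me^{-D_iy_i}\exp\big\{(\nu-i+1)w_i-\tfrac12e^{2w_i}\big\}.$$
Since $\nu-i+1\ge1$, the last factor is a bounded function of $w_i$. Integrating over a proper prior gives
$$\int L\,db\,dU\le c\exp\Big(-\sum_iD_iy_i\Big).\tag{B.1}$$

### B.2. The number of points of the net

The metric $\rho$ and the measure $|\Sigma|^{-(m+1)/2}d\Sigma$ are both invariant under $\Sigma\mapsto A\Sigma A'$ for nonsingular $A$. So all balls of a given radius have the same measure.

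In the ball of radius $r$ about $I$, the entries of $\Sigma$ are bounded by $e^r$ and $|\Sigma|\ge e^{-mr}$. The measure of this ball is therefore at most $c\,e^{m(m+1)r}$. The open balls of radius $\eta/2$ about the $\Sigma_j$ are disjoint and have the same positive measure. Comparing measures gives, for every $\Sigma$ and $r\ge0$,
$$\#\{j:\rho(\Sigma,\Sigma_j)\le r\}\le c\,e^{m(m+1)r},\tag{B.2}$$
where $c$ depends only on $m$ and $\eta$.
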